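# Diversified Block Sparse Bayesian Learning: A One-Half Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversified block sparse Bayesian learning (DivSBL) gives each entry of a correlated block its own variance, so that a preset block can shrink to the true one. This paper asks which variances actually become zero. For any measurement matrix with a density and symmetric column signs, the answer is governed by fair coin tosses. At the global minimum, a zero position of an active block is pruned with probability at most one half, at every noise level. In the small-noise limit, the pruned set is exactly uniformly distributed. For long blocks, every stationary point keeps about half of each active block, and the block length required is optimal up to logarithms. In particular, the published $\sqrt M$ sparsity bound for local minima is false, and no bound in terms of the number $M$ of measurements can replace it. We also explain why DivSBL nevertheless tolerates oversized blocks: its limiting excess prediction error has a bound independent of the preset block size.

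## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^N$ from $M<N$ measurements
$$y=\Phi x+\sigma\xi,\tag{1}$$
where $\Phi=[\phi_1,\dots,\phi_N]$ is known and $\xi$ is standard Gaussian noise. Sparse Bayesian learning (SBL) [1] fits one prior variance per entry by maximizing the marginal likelihood. When the nonzero entries are clustered, block SBL (BSBL) [2, 3] fits one variance and one correlation matrix per preset block.

The DivSBL model of Zhang, Zhu and Xia [4] combines entrywise variances with intra-block correlation, and is much less sensitive to the preset blocks in experiments. The explanation in [4, Section 2.1.1] is that variances at zero positions are learned as zero. Existing theory on when variances vanish falls into two categories.

**Geometry-based.** Faul and Tipping [5] found the coordinatewise pruning criterion of SBL. Wipf and Rao [6] showed that each local minimum is achieved with at most $M$ nonzero variances, and Zhang and Rao [2] extended this to block variances. For DivSBL, [4, Theorem 4.4] asserts the stronger bound $\sqrt M$.

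**Distribution-based.** Yee and Atchadé [7] proved that, for orthogonal designs and known noise, SBL prunes a zero position with probability about $0.68$. Xiao and Slock [8] derived a large-system law for regular stationary branches under Gaussian designs. Both works treat uncorrelated priors.

In this paper, we show that any nonzero correlation changes the pruning rule. Inside an active block, pruning is decided by the sign of a column, and the resulting law does not depend on the strength of the correlation. We prove this for the global minimum at finite size (Theorem 4.1), exactly in the small-noise limit (Theorem 4.2), and for all stationary points of long blocks (Theorem 4.5). Theorem 5.1 bounds the error caused by the surviving variances.

Averaging over signs is an idea of Wendel [9] and Cover [10]. The bijection between signs and supports in Theorem 4.2 has a linear counterpart in the work of Stickney and Watson [11]. The count in Theorem 4.5 is in the spirit of Barvinok's bounds for systems of few quadratic forms [12].

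## 2 Diversified block sparse Bayesian model

### 2.1 Prior and posterior estimation

Split the coordinates into $g$ consecutive blocks of length $L\ge2$, so $N=gL$. The prior of [4] is $\mathcal N(0,GBG)$, where
$$G=\operatorname{diag}(s),\qquad s_j=\sqrt{\gamma_j},\qquad B=\operatorname{diag}(B_1,\dots,B_g).$$
As in the DivSBL algorithm, the correlation matrices have the Toeplitz form $(B_i)_{jl}=r_i^{|j-l|}$. Let $\lambda=\beta^{-1}$ be the model noise variance, which need not equal $\sigma^2$. The cost function and posterior mean are
$$\mathcal L=y^T\Sigma_y^{-1}y+\log\det\Sigma_y,\qquad \mu=GBG\Phi^T\Sigma_y^{-1}y,\qquad \Sigma_y=\lambda I+\Phi GBG\Phi^T.\tag{2}$$

We minimize over $s\ge0$ and $\theta=(\lambda,r_1,\dots,r_g)\in\Theta$, where $\Theta\subset(0,\infty)\times(-1,1)^g$ is a product of compact intervals. An interval may be a point, so each component of $\theta$ may be fixed or learned. A hat denotes the global minimum, with ties broken lexicographically. Block $i$ is **active** if it has a nonzero variance and $r_i\ne0$.

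### 2.2 Random measurements

Throughout, $M\ge3$. The matrix $\Phi$ has a density, and its law is unchanged when any column is negated. Gaussian matrices are an example. Almost surely, any $M$ columns are linearly independent, which is the unique representation property (URP).

The noise is independent of $\Phi$. The signal is fixed, with support $T$ of size $k\ge2$. Let $K_0$ preset blocks meet $T$. The zero positions in these blocks form the **padding** $P$, so $|P|=K_0L-k$.

## 3 Bayesian inference: stationary points

### 3.1 Optimality conditions

Define
$$v=\Sigma_y^{-1}y,\qquad \Lambda=\Sigma_y^{-1}-vv^T,\qquad u_j=\sum_l B_{jl}s_l\phi_l .$$
Since $d\mathcal L=\operatorname{tr}(\Lambda\,d\Sigma_y)+2v^Tdy$, we have
$$\partial_{s_j}\mathcal L=2\phi_j^T\Lambda u_j,\qquad \nabla_{\phi_j}\mathcal L=2s_j\Lambda u_j,\qquad \nabla_y\mathcal L=2v.\tag{3}$$
A point $(s,\theta)$ is **stationary** if it satisfies the first-order conditions on $[0,\infty)^N\times\Theta$. In particular,
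$$\phi_j^T\Lambda u_j\ge0,\qquad s_j\phi_j^T\Lambda u_j=0\qquad\text{for all }j.\tag{4}$$
Every local minimum in $(\gamma,\theta)$ is stationary.

**Connection to SBL and BSBL.** In these models the cost is even in each standard deviation, so its derivative at zero vanishes. In DivSBL, $u_j$ need not vanish when $s_j=0$. The derivative in (3) then changes sign with $\phi_j$. The following lemma ensures that $\Lambda$ does not cancel this effect. Its hypothesis holds almost surely, because $k\ge2$.

**Lemma 3.1.** *Suppose $y$ and $\phi_j$ are linearly independent for every $j$. Then $\Lambda$ is invertible at each stationary point with $s\ne0$.*

### 3.2 EM formulation

Let $W=B-BG\Phi^T\Lambda\Phi GB$, the posterior second moment of the standardized signal. Put
$$A_j=(B^{-1})_{jj}W_{jj}>0,\qquad T_j=\sum_{l\ne j}(B^{-1})_{jl}W_{lj}.$$
The variance update of [4, Section 3.1] multiplies each $s_j$ by the positive root of $w^2-T_jw-A_j$.

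**Proposition 3.2.** *Let $\Theta$ be a single point. If the simultaneous variance updates start from $s>0$ and converge, their limit is stationary.*

Both statements are proved in Appendix A.

## 4 Global minimum and local minima

### 4.1 Analysis of global minimum

Let $Z$ be the set of $j\notin T$ such that $\hat\gamma_j=0$ and the block of $j$ is active at the global minimum.

**Theorem 4.1.** *Let $L\le M$. For every $\sigma\ge0$, every $\Theta$, every nonempty $J\subseteq T^c$ and every $t\ge0$,*
$$\mathbb P(J\subseteq Z)\le2^{-|J|},\qquad \mathbb P\big(|Z\cap J|\ge |J|/2+t\big)\le e^{-2t^2/|J|}.$$

The proof is in Appendix B. Taking $J=P$, if $\Theta$ excludes zero correlations, then the exact support is found with probability at most $2^{-|P|}$. This holds however $\lambda$ is fixed or learned within $\Theta$.

The bound is attained under the sparsity condition of [4, Theorem 4.1].

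**Theorem 4.2.** *Fix the dimensions and nonzero correlations $r_i$, and suppose $K_0<(M+1)/(2L)$. Let $\lambda\to0$ and $\sigma^2/\lambda\to0$, where $\sigma=0$ is allowed. Then*
$$\mathbb P(\operatorname{supp}\hat\gamma=T\cup R)\longrightarrow2^{-|P|}\qquad\text{for every }R\subseteq P.$$
*Moreover, $\mathbb P(\{j:\hat\gamma_j>\lambda\}=T)\to1$. If instead all $r_i=0$, then $\mathbb P(\operatorname{supp}\hat\gamma=T)\to1$.*

The proof is in Appendix C. Thus DivSBL selects the correct preset blocks, and then keeps each padding position by an independent fair coin. Entrywise thresholding, proposed for SBL in [7], restores the true support.

### 4.2 Analysis of local minima

We begin with two lemmas, proved in Appendices D and E. For indices in block $i$, write
$$Q_{jl}=r_i^{|j-l|}\phi_j^T\Lambda\phi_l,\qquad d=M(M+1)/2+1 .$$
When we discuss one block, $s$ denotes its part of the vector. Conditions (4) then read $Qs\ge0$ and $s_j(Qs)_j=0$.

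**Lemma 4.3.** *For Lebesgue-almost every $(\Phi,y)$, every stationary point has $u_p\ne0$ whenever $s_p>0$.*

**Lemma 4.4.** *For almost every $(\Phi,y)$, the following holds at every stationary point. If an active block has support $S$, then $\dim\ker Q_{SS}\le d$, and at most $d$ of its indices satisfy $s_j=(Qs)_j=0$.*

These lemmas lead to the next result, proved in Appendix F. It allows $y$ to depend on $\Phi$ in any way that gives a joint density, as (1) does when $\sigma>0$.

**Theorem 4.5.** *Suppose $(\Phi,y)$ has a joint density. For each block and each fixed family $\mathcal F$ of its subsets,*
$$\mathbb P\big(\text{at some stationary point the block is active with support in }\mathcal F\big)\le L^{8M^2}\,\frac{|\mathcal F|}{2^L}.\tag{5}$$
*Consequently, for $0<\varepsilon\le1/2$, the following holds with probability at least $1-\varepsilon$. At every stationary point, every interval $I$ in every active block satisfies*
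$$\Big|\,|I\cap\operatorname{supp}\gamma|-\frac{|I|}{2}\Big|\le\sqrt{|I|\big(4M^2\log L+\log(N/\varepsilon)\big)} .\tag{6}$$

When $L\gg M^2\log L+\log N$, each active block of each local minimum therefore has $(1/2+o(1))L$ nonzero variances. The same holds for the limits in Proposition 3.2. Appendix G shows that the quadratic dependence on $M$ is necessary.

**Proposition 4.6.** *Let $N=L=M(M+1)/2-1$. There are a fixed $\theta$ with $r_1\ne0$ and a law of $(\Phi,y)$ satisfying the assumptions of Theorem 4.5 for which, almost surely, some stationary point has full support.*

**Connection to the $\sqrt M$ bound.** With $M=2K_0L>4$, Theorem 4.2 gives global minima with $M/2>\sqrt M$ nonzero variances. This contradicts [4, Theorem 4.4]. The proof there treats $\sqrt\gamma\otimes\sqrt\gamma$ as ranging over a convex set, although it is restricted to rank-one tensors.

Theorem 4.5 also rules out every other bound in $M$ alone. Take Gaussian $\Phi$, $\sigma>0$ and one block, fix $M$, $\lambda$ and $r_1\ne0$, and let $L\to\infty$ by appending zeros to $x$. The global minimum is nonzero whenever $(\phi_1^Ty)^2>\lambda\|\phi_1\|^2$, an event of fixed positive probability. Its support then has size about $L/2$.

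## 5 The robustness to preset block sizes

Exact pruning cannot account for the robustness observed in [4]. The following theorem gives another explanation: the effect of the surviving variances is controlled by correlations that decay geometrically away from $T$. Let $K_*$ be the number of maximal runs of nonzero entries in $x$, and let $\rho=\max_i|r_i|$.

**Theorem 5.1.** *In Theorem 4.2, suppose also that $\sigma>0$ and $\lambda/\sigma\to0$, as for $\lambda=\sigma^2\log(1/\sigma)$. Then $\sigma^{-2}\|\Phi(\hat\mu-x)\|^2$ converges in distribution to a variable with mean $k+\Delta$, where*
$$0\le\Delta\le\min\left\{\frac{|P|}{2},\ \frac{2\rho^2(1+\rho)}{(1-\rho)^3}\,K_*\right\}.$$

Appendix H proves this and gives an exact formula for $\Delta$. For comparison, least squares on the true support has mean loss $k$, and least squares on the correct preset blocks has mean loss $k+|P|$. DivSBL pays at most half of the difference. For fixed $\rho$ it pays only a constant per true block, whatever the length and position of the preset blocks.

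## 6 Conclusions

Entrywise variances with intra-block correlation select blocks, but they prune inside those blocks according to a one-half law. In the small-noise limit, the spurious variances can be removed by thresholding, and their cost does not grow with the preset block size.

Two questions remain. Proposition 4.6 uses saddle points, so the law for all local minima may already hold for shorter blocks. Also, our correlations are fixed or learned from the marginal likelihood, and we do not analyze the moment-based update of $r_i$ in [4].

## References

[1] M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR*, 2001.

[2] Z. Zhang and B. D. Rao. Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning. *IEEE J. Sel. Topics Signal Process.*, 2011.

[3] Z. Zhang and B. D. Rao. Extension of SBL algorithms for the recovery of block sparse signals with intra-block correlation. *IEEE Trans. Signal Process.*, 2013.

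[4] Y. Zhang, Z. Zhu and Y. Xia. Block sparse Bayesian learning: A diversified scheme. *NeurIPS*, 2024. arXiv:2402.04646.

[5] A. C. Faul and M. E. Tipping. Analysis of sparse Bayesian learning. *NIPS*, 2001.

[6] D. P. Wipf and B. D. Rao. Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.*, 2004.

[7] C. C. Yee and Y. F. Atchadé. On the sparse Bayesian learning of linear models. arXiv:1502.03416.

[8] F. Xiao and D. T. M. Slock. Large-system analysis of sparse Bayesian learning. arXiv:2609.06560.

[9] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

[10] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.

[11] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Math. Oper. Res.*, 1978.

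[12] A. I. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. *Math. Z.*, 1997.

[13] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

[15] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[16] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 1997.

## A Preliminaries and proofs for Section 3

Write $D_a=\operatorname{diag}(a)$, and let $\circ$ be the entrywise product. Put $\kappa=(1+\rho)/(1-\rho)$. Direct calculation gives three facts about the Toeplitz correlations.

**(F1)** $\kappa^{-1}I\preceq B\preceq\kappa I$.

**(F2)** For $S$ inside a block, $B_{SS}^{-1}$ is tridiagonal. Let $b,b'$ be the correlations of $p\in S$ with its neighbors in $S$, using zero for a missing neighbor. Row $p$ has diagonal entry $(1-b^2)^{-1}+(1-b'^2)^{-1}-1$ and off-diagonal entries $-b/(1-b^2)$ and $-b'/(1-b'^2)$. It is therefore diagonally dominant with margin
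$$(1+|b|)^{-1}+(1+|b'|)^{-1}-1\ge\kappa^{-1}.$$

**(F3)** Let the block have correlation $r\ne0$. If $p<j<q$ with $p,q$ consecutive in $S$, then $B_{Sj}=\alpha_jB_{Sp}+\alpha_j'B_{Sq}$, where
$$\alpha_j=r^{j-p}\frac{1-r^{2(q-j)}}{1-r^{2(q-p)}},\qquad \alpha_j'=r^{q-j}\frac{1-r^{2(j-p)}}{1-r^{2(q-p)}} .$$
The ratio $|\alpha_j/\alpha'_j|$ is strictly decreasing in $j$. If $j$ lies beyond an endpoint $p$ of $S$, then $B_{Sj}=r^{|j-p|}B_{Sp}$.

We also use the following published results.

**(G1)** [13] A semialgebraic set of positive measure has interior. A semialgebraic surjection onto a set with interior has a smooth section over some open box.

**(G2)** [13] A semialgebraic set that maps into $\mathbb R^n$ with fibers of dimension at most $m$ has dimension at most $n+m$. Conversely, if it has dimension at most $n+m$, then almost every fiber has dimension at most $m$, and is empty if $m<0$. All maps here are semialgebraic.

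**(G3)** [14, 15] For $m\ge n$, any $m$ real polynomials of degree at most $b$ in $n$ variables realize at most $(8ebm/n)^n$ sign patterns in $\{-,0,+\}^m$.

**Proof of Lemma 3.1.** If $\Lambda$ is singular, then $y^T\Sigma_y^{-1}y=1$. In that case $\Lambda\succeq0$, with kernel $\mathbb Ry$. Summing the equalities in (4) gives $\operatorname{tr}(\Lambda\Phi GBG\Phi^T)=0$. Since $B\succ0$, this forces $\Lambda\Phi G=0$. Some column is then parallel to $y$, a contradiction. ∎

**Proof of Proposition 3.2.** The coefficients $A_j,T_j$ are continuous in $s$, and
$$1-T_j-A_j=1-(B^{-1}W)_{jj}=s_j\phi_j^T\Lambda u_j .$$
If $s_j$ has a positive limit, its multiplier tends to one, so $\phi_j^T\Lambda u_j\to0$. Suppose $s_j\to0$ while $\phi_j^T\Lambda u_j$ has a negative limit. Then the quadratic is eventually negative at $w=1$, so the multiplier eventually exceeds one. This is impossible, and (4) follows. ∎

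## B Proof of Theorem 4.1

We first show that, almost surely,
$$\phi_j^T\Lambda u_j>0\quad\text{at the global minimum, for every }j\in Z.\tag{7}$$
Fix $j\notin T$. Let $w$ be the value of $\Lambda u_j$ at the lexicographically first minimizer on the face $s_j=0$. It depends only on $\xi$ and the columns other than $\phi_j$. Conditionally on these, $\phi_j$ has a density. Hence $\mathbb P(w\ne0,\ \phi_j^Tw=0)=0$.

If $j\in Z$, this face minimizer is the selected global minimum. The columns of its block are independent because $L\le M$, and the block's correlation matrix has no zero entry. Thus $u_j\ne0$, and Lemma 3.1 gives $w\ne0$. Together with (4), this proves (7).

Now multiply the columns in $J$ by signs $\epsilon\in\{\pm1\}^J$. This changes neither $y$ nor the law of the data. All $2^{|J|}$ costs agree on the face $s_J=0$. Therefore every $\epsilon$ for which $J\subseteq Z$ selects the same point, namely the first minimizer on that face.

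At this point, (7) requires $\epsilon_j\phi_j^T\Lambda u_j>0$ for each $j\in J$, where $\Lambda u_j$ does not depend on $\epsilon$. At most one $\epsilon$ qualifies. Averaging over $\epsilon$ gives the first inequality.

For the second, we argue as in [16]. For $\tau\ge0$,
$$\mathbb E e^{\tau|Z\cap J|}=\sum_{I\subseteq J}(e^\tau-1)^{|I|}\,\mathbb P(I\subseteq Z)\le\Big(\frac{1+e^\tau}{2}\Big)^{|J|}\le e^{|J|(\tau/2+\tau^2/8)} .$$
Apply Markov's inequality with $\tau=4t/|J|$. ∎

## C Proof of Theorem 4.2

Take any sequence of parameters as in the theorem. Multiplying the columns in $P$ by signs $\epsilon$ is equivalent to keeping $\Phi$ and minimizing (2) over the orthant
$$O_\epsilon=\{s:\ \epsilon_js_j\ge0\ (j\in P),\ \ s_j\ge0\ (j\notin P)\},$$
with $\gamma_j=s_j^2$. Fix $(\Phi,\xi)$ such that URP holds, and (7) holds for all $\epsilon$ and all terms of the sequence. This has probability one. Constants below may depend on $(\Phi,\xi)$. Note that $2k\le2K_0L\le M$.

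**Step 1: rescaling.** Put $U=T^c$, $\delta=\sqrt\lambda$ and $\eta=\sigma/\delta$, so $\delta,\eta\to0$. Write $s_T=a$ and $s_U=\delta t$. Let the columns of $V$ be an orthonormal basis of $\operatorname{range}(\Phi_T)^\perp$, and set
$$\Psi=V^T\Phi_U,\qquad \zeta=V^T\xi,\qquad E=\begin{pmatrix}\Phi_T^+\\ \delta^{-1}V^T\end{pmatrix}.$$
By URP, the columns $\psi_j$ of $\Psi$ are nonzero. We have
$$E\Phi G=\begin{pmatrix}D_a&\delta\Phi_T^+\Phi_UD_t\\0&\Psi D_t\end{pmatrix},\quad \lambda EE^T=\begin{pmatrix}\delta^2(\Phi_T^T\Phi_T)^{-1}&0\\0&I\end{pmatrix},\quad Ey=\begin{pmatrix}x_T+\delta\eta\Phi_T^+\xi\\ \eta\zeta\end{pmatrix}.$$
With $\Omega=E\Sigma_yE^T$, it follows that
$$\mathcal L=(M-k)\log\lambda+\log\det(\Phi_T^T\Phi_T)+F,\qquad F=(Ey)^T\Omega^{-1}Ey+\log\det\Omega .$$
For $a>0$, the function $F(a,t;\delta,\eta)$ extends smoothly to $\delta=0$. Define
$$z=D_a^{-1}x_T,\qquad m=B_{UT}B_{TT}^{-1}z,\qquad C=B_{UU}-B_{UT}B_{TT}^{-1}B_{TU},$$
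and $\Xi=I+\Psi D_tCD_t\Psi^T$. By (F1), $C\succeq\kappa^{-1}I$. Taking a Schur complement gives
$$F(a,t;0,\eta)=\varphi(a)+(\eta\zeta-\Psi D_tm)^T\Xi^{-1}(\eta\zeta-\Psi D_tm)+\log\det\Xi,\tag{8}$$
where $\varphi(a)=z^TB_{TT}^{-1}z+2\sum_j\log a_j+\log\det B_{TT}$.

In the coordinates $1/a_j$, the function $\varphi$ has positive definite Hessian and compact sublevel sets. It therefore has a unique, nondegenerate minimum $a^*$. Since $\log\det\Xi>0$ for $t\ne0$, the unique minimum of $F(\cdot\,;0,0)$ is $(a^*,0)$.

The Hessian there is $\operatorname{diag}(\nabla^2\varphi,2H)$. With $m$ evaluated at $a^*$ and $Y=\Psi D_m$, the Schur product theorem gives
$$H=Y^TY+C\circ(\Psi^T\Psi)\succeq Y^TY+\kappa^{-1}\operatorname{diag}(\|\psi_j\|^2)\succ0.\tag{9}$$
Thus $F$ is uniformly strongly convex on a fixed ball about $(a^*,0)$ for all small $\delta,\eta$.

**Step 2: the minima converge to $(a^*,0)$.** For $|I|\le M$, (F1) and URP give $\det\Sigma_y\ge c\lambda^{M-|I|}\prod_{j\in I}\gamma_j$ with $c>0$. Comparison with $(a^*,0)$ shows that a minimizer over $O_\epsilon$ satisfies
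$$y^T\Sigma_y^{-1}y+\sum_{j\in I}\log\gamma_j\le(|I|-k)\log\lambda+O(1).\tag{10}$$
With $\bar z=BG\Phi^Tv$, we have $\mu=G\bar z$ and $y-\Phi\mu=\lambda v$. Hence
$$y^T\Sigma_y^{-1}y=\frac{\|y-\Phi\mu\|^2}{\lambda}+\bar z^TB^{-1}\bar z\ \ge\ \frac{\|y-\Phi\mu\|^2}{\lambda}+\sum_{\gamma_j>0}\frac{\mu_j^2}{\kappa\gamma_j}.\tag{11}$$

Taking $I=\emptyset$ in (10) bounds (11) by $O(\log(1/\lambda))$. Taking $I$ to index the $k+1$ largest variances shows that all but $k$ variances are $O(\lambda^{1/(k+1)})$. So $\mu$ is within $o(1)$ of a $k$-sparse vector, and $\Phi\mu\to\Phi x$. Any $2k$ columns are independent, so $\mu\to x$.

Taking $I=T$ now bounds $\sum_{j\in T}\big(\mu_j^2/(\kappa\gamma_j)+\log\gamma_j\big)$ from above. Thus $a$ stays in a compact subset of $(0,\infty)^k$. Taking $I=T\cup\{j\}$ then bounds each $t_j$.

Every limit point of $(a,t)$ minimizes $F(\cdot\,;0,0)$, so $(a,t)\to(a^*,0)$. This also proves the thresholding statement.

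**Step 3: the support.** Eventually the minima for all $\epsilon$ lie in the ball of Step 1. The cost is unchanged when $t$ is negated on a block disjoint from $T$. If a minimum were nonzero on that block, strict convexity would give a smaller cost after setting the block to zero. The new point is feasible, so this is impossible. The support is therefore $T\cup R(\epsilon)$ for some $R(\epsilon)\subseteq P$. When $B=I$, the same argument applies to each $t_j$ separately and gives support $T$.

For nonzero correlations, suppose $R(\epsilon)=R(\epsilon')=R$. Both minima are critical points of $F$ restricted to $\{t_j=0\text{ for }j\notin R\}$, so they coincide by strict convexity. Their signs give $\epsilon=\epsilon'$ on $R$. The strict inequalities (7) give $\epsilon=\epsilon'$ on $P\setminus R$.

Hence $\epsilon\mapsto R(\epsilon)$ is eventually injective, and so is a bijection onto the subsets of $P$. By sign symmetry and dominated convergence,
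$$\mathbb P(\operatorname{supp}\hat\gamma=T\cup R)=2^{-|P|}\,\mathbb E\,\#\{\epsilon:\text{the minimum on }O_\epsilon\text{ has support }T\cup R\}\longrightarrow2^{-|P|}.\qquad∎$$

## D Proof of Lemma 4.3

Restrict to data satisfying the hypothesis of Lemma 3.1. Fix an index $p$ and a relatively open face of $[0,\infty)^N\times\Theta$ on which $s_p>0$. There are finitely many such choices.

The derivatives of $\mathcal L$ are rational. Thus the tuples $(\Phi,y,s,\theta)$ that are stationary in this face and have $u_p=0$ form a semialgebraic set. Suppose its projection to the data has positive measure. By (G1), we may choose such a point $(s,\theta)$ smoothly over an open box of data. Let $f(\Phi,y)$ be its cost.

Derivatives of $\mathcal L$ along the face vanish, so (3) gives
$$\nabla_{\phi_l}f=2s_l\Lambda u_l,\qquad \nabla_yf=2v .$$
Since $u_p=0$, neither $f$ nor its derivatives depend on $\phi_p$. Moreover,
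$$\frac12\sum_{l\ne p}(\nabla_{\phi_l}f)\phi_l^T=\Lambda(\Sigma_y-\lambda I)=I-vy^T-\lambda\Lambda .$$
So $\lambda\Lambda$ does not depend on $\phi_p$. This matrix is invertible, and hence $2s_lu_l/\lambda=(\lambda\Lambda)^{-1}\nabla_{\phi_l}f$ does not depend on $\phi_p$ either.

Let $S$ be the support in the block of $p$. Then $[s_l\phi_l]_{l\in S}=[u_l]_{l\in S}B_{SS}^{-1}$. By (F2) and $u_p=0$, the column $\phi_p$ lies in the span of the vectors $u_l$ at the neighbors of $p$ in $S$. This subspace has dimension at most two. It stays fixed while $\phi_p$ ranges over an open subset of $\mathbb R^M$, which contradicts $M\ge3$. ∎

## E Proof of Lemma 4.4

Work in one block, with columns $\Phi_i$ and correlation matrix $B=B(r)$.

**Step 1: a dimension bound.** Treat $\Lambda$ as a free invertible symmetric matrix, and let $0<|r|<1$. The pair $(\Lambda,r)$ has $d$ parameters. Fix disjoint index sets $S,J,J'$ with $n=|S|\ge1$. For $h\in\mathbb R^L$ with support $S$, put $A=[h_l\phi_l]_{l\in S}$ and $u_j=AB_{Sj}$.

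Let $\mathcal X$ be the semialgebraic set of $(\Lambda,r,h,\Phi_i)$ satisfying
$$(Qh)_{S\cup J'}=0,\qquad u_j=0\ (j\in J),\qquad u_j\ne0\ (j\in J'),\qquad \operatorname{rank}B_{SJ}=|J| .$$
We claim that
$$\dim\{(\Lambda,r,h):(\Lambda,r,h,\Phi_i)\in\mathcal X\}\le d-|J|-|J'|\quad\text{for almost every }\Phi_i.\tag{12}$$

Fix $(\Lambda,r,h)$. The complex matrices $A=[a_j]_{j\in S}$ with $AB_{SJ}=0$ form a space of dimension $M(n-|J|)$. Within it, the equations $a_j^T\Lambda AB_{Sj}=0$ for $j\in S$ define an algebraic cone.

Choose $e$ with $e^T\Lambda e\ne0$. The subspace $\{ew^T:w^TB_{SJ}=0\}$ has dimension $n-|J|$, and on it these equations become $w_j(B_{SS}w)_j=0$. All principal submatrices of $B$ are invertible, so they force $w=0$.

Each component of the cone thus meets this subspace only at zero. By the affine dimension theorem, the cone has dimension at most
$$(M-1)(n-|J|)\le Mn-n-|J| .$$
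The same bound holds for its real points, and therefore for the admissible columns $\Phi_S$.

Given $\Phi_S$, each $\phi_j$ with $j\in J'$ lies in the hyperplane $(\Lambda u_j)^\perp$. So the admissible $\Phi_i$ have dimension at most $ML-n-|J|-|J'|$. Adding the $d+n$ parameters $(\Lambda,r,h)$ and applying (G2) proves (12).

**Step 2: application.** Consider a stationary point at which the block is active with support $S$. Lemma 3.1 makes $\Lambda$ invertible. The vectors of $\ker Q_{SS}$ with no zero entry form an open subset of that kernel containing $s_S$. Taking $J=J'=\emptyset$ in (12) gives $\dim\ker Q_{SS}\le d$.

Next, split the indices with $s_j=(Qs)_j=0$ into $J$, where $u_j=0$, and $J'$, where $u_j\ne0$. By Lemma 4.3 and (F3), no index of $J$ lies beyond an endpoint of $S$. Nor can two lie between the same consecutive $p,q\in S$, since that would force $u_p=u_q=0$.

The vectors $B_{SS}^{-1}B_{Sj}=\alpha_je_p+\alpha'_je_q$ for $j\in J$ therefore have distinct leading indices. Hence $\operatorname{rank}B_{SJ}=|J|$. The set in (12) is nonempty, so $|J|+|J'|\le d$. ∎

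## F Proof of Theorem 4.5

We have $7\le d\le M^2$. If $L<2d$, then $L^{8d}\ge2^L$ and (5) is trivial. Assume $L\ge2d$.

Fix a nonempty $S$ in the block. Call $\Phi_i$ *admissible* if there are a symmetric $\Lambda$, a real $r$ and a vector $s\ge0$ with support $S$ such that:

- $Qs\ge0$ and $(Qs)_S=0$;
- $\dim\ker Q_{SS}\le d$;
- at most $d$ indices have $s_j=(Qs)_j=0$.

By (4) and Lemma 4.4, a stationary point with active support $S$ almost surely makes $\Phi_i$ admissible. Admissibility involves neither $y$ nor the other blocks.

Fix $\Phi_i$, and let $Q(\Lambda,r)$ be formed from its columns. We count the signs $\epsilon$ for which $\Phi_iD_\epsilon$ is admissible. Changing signs replaces $Q$ by $D_\epsilon QD_\epsilon$. Thus $h=D_\epsilon s$ satisfies
$$Q_{SS}h_S=0,\qquad \epsilon_j(h+Qh)_j\ge0,\tag{13}$$
with equality in the second relation for at most $d$ indices.

A symmetric matrix has an invertible principal submatrix whose size is its rank. So there is $I\subset S$ with $Q_{II}$ invertible and $1\le|S\setminus I|\le d$. There are at most $L^d$ choices of $I$. For some $w\in\mathbb R^{S\setminus I}$,
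$$h_{S\setminus I}=\det(Q_{II})\,w,\qquad h_I=-\operatorname{adj}(Q_{II})Q_{I,S\setminus I}\,w,$$
where the empty determinant is one.

Each entry of $Q$ has degree at most $L$ in $(\Lambda,r)$. The entries of $h+Qh$ are therefore $L$ polynomials of degree at most $L^2+1$ in at most $2d$ variables. By (13), their sign pattern determines $\epsilon$ up to $2^d$ choices. By (G3), the number of admissible signs is at most
$$L^d\,2^d\left(\frac{8e(L^2+1)L}{2d}\right)^{2d}\le(2L)^d(1.6L^3)^{2d}\le L^{8d}.$$
By sign symmetry, $\Phi_i$ is admissible with probability at most $L^{8d}2^{-L}$. Summing over $S\in\mathcal F$ proves (5).

Finally, fix an interval in a block. By Hoeffding's inequality, the subsets violating (6) form a fraction at most $2L^{-8M^2}(\varepsilon/N)^2$ of all subsets. Apply (5) and sum over the at most $gL^2$ intervals. The failure probability is at most $2\varepsilon^2/g\le\varepsilon$. ∎

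## G Proof of Proposition 4.6

A quadratic polynomial that vanishes on the unit sphere of $\mathbb R^{M-1}$ is a multiple of $\|w\|^2-1$. We can therefore choose vectors $c_j=(1,w_j)$ with $\|w_j\|=1$ such that $c_1c_1^T,\dots,c_Lc_L^T$ form a basis of
$$\{X=X^T:\operatorname{tr}X=2X_{11}\}.$$
Choose $\gamma^0>0$ so small that $A=I-\sum_j\gamma_j^0c_jc_j^T\succ0$. Set $\phi_j=A^{-1/2}c_j$, $y=\sqrt2A^{-1/2}e_1$ and $\lambda=1$.

At $r_1=0$, with $X=\sum_j(\gamma_j-\gamma_j^0)c_jc_j^T$, the cost is
$$2\big((I+X)^{-1}\big)_{11}+\log\det(I+X)+\text{constant}.$$
Its linear term $\operatorname{tr}X-2X_{11}$ vanishes. Write
$$X=\begin{pmatrix}\alpha&b^T\\ b&\frac{\alpha}{M-1}I+X_0\end{pmatrix},\qquad\operatorname{tr}X_0=0 .$$
The quadratic term is
$$\Big(\frac32-\frac1{2(M-1)}\Big)\alpha^2+\|b\|^2-\frac12\|X_0\|_F^2,$$
which is nondegenerate.

At $r_1=0$ the cost does not depend on column signs. By the implicit function theorem, a critical point with full support persists for all $2^L$ sign choices, all small $r_1$, and all data in a small ball. Fix such an $r_1\ne0$. Draw the data uniformly from this ball, and multiply the columns by independent fair signs. ∎

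## H Proof of Theorem 5.1

We keep the notation of Appendix C. Now $\delta/\eta=\lambda/\sigma\to0$.

**Step 1: the limit.** For $R\subseteq P$, take the minimum whose support is $T\cup R$ under the bijection of Appendix C. By (8) and smoothness,
$$\nabla F(a^*,0;\delta,\eta)=(0,-2\eta Y^T\zeta)+O(\delta).$$
Strong convexity places this minimum within $O(\eta)$ of $(a^*,0)$. Expanding its first-order conditions gives
$$a=a^*+o(\eta),\qquad t_R=\eta H_{RR}^{-1}Y_R^T\zeta+o(\eta).$$

Put $\Pi_R=Y_RH_{RR}^{-1}Y_R^T$, with $\Pi_\emptyset=0$. The first $k$ entries of $\Omega^{-1}Ey$ are bounded. The remaining entries equal
$$\Xi^{-1}(\eta\zeta-\Psi D_tm)+O(\delta)=\eta(I-\Pi_R)\zeta+o(\eta).$$
Since $\Phi\mu=y-\lambda E^T\Omega^{-1}Ey$ and $\lambda=o(\sigma)$,
$$\sigma^{-1}\Phi(\mu-x)\longrightarrow(I-VV^T)\xi+V\Pi_R\zeta .$$

Averaging over $\epsilon$ shows that the normalized loss converges in distribution to $\|(I-VV^T)\xi\|^2+\|\Pi_R\zeta\|^2$. Here $R$ is a uniform subset of $P$, independent of $(\Phi,\xi)$. The mean is $k+\Delta$, with
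$$\Delta=2^{-|P|}\sum_{R\subseteq P}\mathbb E\operatorname{tr}(\Pi_R^2).$$

**Step 2: the bounds.** By (9), $0\preceq\Pi_R\preceq I$. Its rank is at most $|R|$, and column $j$ of $Y$ is $m_j\psi_j$. Using (9) again,
$$\operatorname{tr}(\Pi_R^2)\le\operatorname{tr}\Pi_R\le\min\Big\{|R|,\ \kappa\sum_{j\in R}m_j^2\Big\}.$$
The vector $m$ depends only on $x$ and $B$. Therefore $\Delta\le\min\{|P|/2,\ \kappa\|m\|^2/2\}$.

The condition $\nabla\varphi(a^*)=0$ reads $z_j(B_{TT}^{-1}z)_j=1$ for all $j\in T$. At an index maximizing $|z_j|$, the diagonal dominance in (F2) gives $z_j^2\le\kappa$.

For $j\in P$, let $p<j<q$ be the nearest points of $T$ in its block. By (F3),
$$m_j^2\le2\kappa\big(\rho^{2(j-p)}+\rho^{2(q-j)}\big),$$
where a term is omitted if that neighbor is missing. Also $m_j=0$ for $j\in U\setminus P$.

Each such $p$ is the right end of a run of $x$, and each such $q$ is a left end. Summing at most $2K_*$ geometric series gives $\|m\|^2\le4K_*\kappa\rho^2/(1-\rho^2)$. Hence
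$$\Delta\le\frac{2K_*\kappa^2\rho^2}{1-\rho^2}=\frac{2\rho^2(1+\rho)}{(1-\rho)^3}\,K_* .\qquad∎$$
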